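\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\newcommand{\var}{{\rm Var}}
\newcommand{\tr}{{\rm tr}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cR}{\mathcal{R}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\title{Stochastic gradient descent with decaying initial regularization\\ is minimax optimal at every noise level}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We determine, up to constant factors, the minimax excess risk of least-squares regression in a Hilbert space under moment, source and capacity assumptions. The result covers every source parameter \(r\geq-1/2\) and capacity parameter \(\alpha\geq1\), and is uniform in the noise level. With \(n\) noiseless samples, the rate is \(n^{-2r-1}\) for \(r\leq1/2\), \(n^{-2r-1+(2r-1)/\alpha}\) for \(1/2\leq r\leq1\), and \(n^{-3+1/\alpha}\) for \(r\geq1\). It is attained by the last iterate of stochastic gradient descent with a decaying initial regularization. This removes the logarithmic factors from the bounds of Kahal\'e (2026), closes the polynomial gap that he left open for \(r>1/2\), and shows that no estimator escapes saturation at \(r=1\). With noise, the tail average is optimal, and a new regime appears between the noiseless and the classical rates. We also find the minimax rate for any number of additional unlabeled samples. In particular, the noiseless rate is \(n^{-2r-1}\) for all \(r\) when the covariance is known. Finally, the algorithm matches ridge regression on each instance up to a constant factor when the ridge parameter is at least of order \(1/n\).
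\end{abstract}
Keywords: stochastic gradient descent, minimax rate, noiseless model, saturation, unlabeled data

\section{Introduction}
How accurately can a linear model be learned when the responses contain little or no noise? Let \(\cH\) be a separable real Hilbert space and \((x,y)\) a square-integrable random element of \(\cH\times\mathbb{R}\). We observe independent copies \((x_t,y_t)\), \(0\leq t<n\), and look for a vector \(\theta\) with small loss \(L(\theta):=\frac12E[(y-\langle x,\theta\rangle)^2]\). Dimension-free answers are usually expressed through a capacity parameter \(\alpha\), which controls the eigenvalues of \(\Sigma:=E[x\otimes x]\), and a source parameter \(r\), which controls the regularity of the minimizer of \(L\) relative to \(\Sigma\).

For a fixed noise level \(\sigma>0\) and \(r\geq0\), the minimax excess risk as \(n\to\infty\) is of order \((\sigma^2/n)^{\alpha(2r+1)/(\alpha(2r+1)+1)}\) \citep{CDV,BM18}. Averaged versions of stochastic gradient descent (SGD) reach this rate over a wide range of parameters \citep{DB,MNR}. The formula vanishes at \(\sigma=0\), so it cannot describe the low-noise problem. Noiseless SGD has been analyzed by \citet{BBG} and \citet{VPF}, whose rates beyond \(1/n\) require additional regularity of the features.

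The closest work to ours is that of \citet{K}. He introduces SGD with initial regularization (SGDIR), which applies a constant ridge penalty during the first third of the run and none afterwards. Without additional regularity of the features, he proves the noiseless upper and lower bounds in Table~\ref{tab}. They agree up to logarithms for \(r\leq1/2\) and differ by a power of \(n\) for \(r>1/2\). He leaves this gap, and the behavior of the last iterate, as open questions.

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{cccc}
\hline
&\multicolumn{2}{c}{\citet{K}}&This paper\\
Source parameter&Upper bound&Lower bound&Upper and lower bound\\
\hline
\(-1/2\leq r\leq1/2\)&\(n^{-2r-1}\log^{2r+1}n\)&\(n^{-2r-1}\)&\(n^{-2r-1}\)\\
\(1/2\leq r\leq1\)&\(n^{-2r-1+(2r-1)/\alpha}\log^2n\)&\(n^{-2r-1}\)&\(n^{-2r-1+(2r-1)/\alpha}\)\\
\(r\geq1\)&\(n^{-3+1/\alpha}\log^2n\)&\(n^{-2r-1}\)&\(n^{-3+1/\alpha}\)\\
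\hline
\end{tabular}
\caption{Order of the worst-case expected excess risk with \(n\) noiseless samples.}
\label{tab}
\end{table}

\subsection{Contributions}
Fix a step size \(\gamma>0\) and an integer \(m\geq1\), and let \(c_t:=\min(t+1,m)/m\). We study the recursion
\begin{equation}\label{eq:rec}
\theta_0=0,\qquad\theta_{t+1}=\frac{c_t}{c_{t+1}}\Big(\theta_t-\gamma\big(\langle x_t,\theta_t\rangle-y_t\big)x_t\Big),
\end{equation}
and its tail average \(\bar\theta:=m^{-1}\sum_{t=2m}^{3m-1}\theta_t\). For \(t\leq m-2\), an SGD step is followed by shrinkage by the factor \(1-1/(t+2)\). The later steps are plain SGD steps.

To state the rates, put
\begin{equation}\label{eq:beta}
\beta:=\begin{cases}2r&\text{if }-1/2\leq r\leq1/2,\\2r-(2r-1)/\alpha&\text{if }1/2\leq r\leq1,\\2-1/\alpha&\text{if }r\geq1,\end{cases}
\end{equation}
and, for \(1\leq n\leq N\leq\infty\) and \(0\leq\sigma\leq1\),
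\begin{equation}\label{eq:Psi}
\Psi(n,N,\sigma):=\min_{1/n\leq\lambda\leq1}\left\{\lambda^{2r+1}+\frac{\lambda^\beta}{N}+\frac{\sigma^2\lambda^{-1/\alpha}}{n}\right\}.
\end{equation}
Our main result is that \emph{the minimax expected excess risk with \(n\) labeled and \(N-n\) unlabeled samples equals \(\Psi(n,N,\sigma)\), up to factors that depend only on \(r\) and \(\alpha\)}. The usual supervised problem is the case \(N=n\). In more detail, we show the following.
\begin{enumerate}
\item Theorems~\ref{th:last} and \ref{th:main} give instance-dependent bounds for \eqref{eq:rec}. They have the form of Theorems~1 and 2 of \citet{K}, under the same assumption on the data, but without the logarithm. In the noiseless case they hold for the last iterate. They yield the last column of Table~\ref{tab} with no knowledge of \(r\) or \(\alpha\), and the rate \(\Psi(n,n,\sigma)\) with a tuned step size (Theorem~\ref{th:rates}).
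\item No estimator improves on \(\Psi(n,N,\sigma)\) by more than a constant factor (Theorem~\ref{th:lower}). The new part is the middle term of \eqref{eq:Psi}, which is the cost of not knowing the eigenvectors of \(\Sigma\). It closes the gap for \(r>1/2\) and creates an intermediate noise regime. For \(r\geq1\) and \(N=n\), the rate in this regime is \(\sigma^{2-1/\alpha}/n\).
\item Alternating \eqref{eq:rec} between labeled and pseudo-labeled samples attains \(\Psi(n,N,\sigma)\) for every \(N\) (Theorem~\ref{th:semi}). Hence the lower bound \(n^{-2r-1}\) of \citet{K}, which is stated for a fixed \(\Sigma\), is sharp for all \(r\) if the estimator may depend on \(\Sigma\).
\item The factor \(\log^2n\) in Kahal\'e's comparison with ridge regression becomes a constant (Proposition~\ref{pr:ridge}).
\end{enumerate}

\subsection{Other related work}
The initial phase of \eqref{eq:rec} is a stochastic version of the iteration of \citet{Hal}; see \citet{CF} for a recent study of Halpern-type SGD. \citet{TY} analyze SGD with a decreasing ridge penalty in kernel regression. The idea of switching the penalty off after a constant fraction of the run is that of \citet{K}. \citet{ZLG} show that, in plain tail-averaged SGD, the first steps scatter the initial error into directions with small eigenvalues, where it persists. This is the effect that initial regularization suppresses.

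The \(O(1/n)\) last-iterate rate for noiseless constant-step SGD, which corresponds to \(r=0\), is due to \citet{DD}, and was extended by \citet{SK}. For a fixed noise level, \citet{Li} obtain last-iterate rates without logarithms using decaying step sizes. \citet{Wu} show that batch gradient descent dominates ridge regression for designs with independent subgaussian coordinates, and ask for optimal algorithms in low-noise regression. Minimax rates that are uniform in the noise level have been found for Besov classes by \citet{DeV}. \citet{CY} use unlabeled data to handle rough targets (\(r<0\)), whereas here such data help for smooth ones. \citet{MFB} study the regularizing effect of refitting a model to its own predictions.

Section~\ref{se:notation} fixes notation. Section~\ref{se:risk} contains the instance-dependent bounds and Section~\ref{se:rates} the convergence rates. Section~\ref{se:ridge} treats ridge regression, Section~\ref{se:lower} proves the lower bound, and Section~\ref{se:conclusion} lists remaining questions. The lemmas of Section~\ref{se:risk} are proved in the appendix.

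\section{Notation and main assumptions}\label{se:notation}
We write \(u\otimes v\) for the operator \(w\mapsto\langle v,w\rangle u\), and \(\preccurlyeq\) for the positive semidefinite order. For \(M\succcurlyeq0\), let \(\|z\|_M^2:=\langle z,Mz\rangle\), and let \(\var_M(\psi):=E[\|\psi-E[\psi]\|_M^2]\) for a random vector \(\psi\). Let \((e_i)\) be an orthonormal eigenbasis of \(\Sigma\) with eigenvalues \((\mu_i)\). The nonzero eigenvalues are numbered so that \(\mu_1\geq\mu_2\geq\cdots\). Functions of \(\Sigma\) are defined in this basis. For example, \(\Sigma\wedge a\) has eigenvalues \(\mu_i\wedge a:=\min(\mu_i,a)\).

The following assumption, which goes back to \citet{BM13} and is the one used by \citet{K}, is in force throughout.
\begin{description}
\item[Assumption A1.] The loss \(L\) has a minimizer \(\theta^*\in\cH\) and, for some \(R>0\) and \(\sigma\geq0\),
\[
E[\|x\|^2x\otimes x]\preccurlyeq R^2\Sigma,\qquad E[(y-\langle x,\theta^*\rangle)^2x\otimes x]\preccurlyeq\sigma^2\Sigma.
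\]
\end{description}
Optimality of \(\theta^*\) gives \(E[(y-\langle x,\theta^*\rangle)x]=0\), so the excess risk is \(\cR(\theta):=L(\theta)-L(\theta^*)=\frac12\|\theta-\theta^*\|_\Sigma^2\). Also \((\tr\,\Sigma)^2\leq E[\|x\|^4]\leq R^2\tr\,\Sigma\), whence \(\tr\,\Sigma\leq R^2\).

We always take \(\gamma R^2\leq1\), and set
\[
P_t:=I-\gamma x_t\otimes x_t,\qquad A:=I-\gamma\Sigma,\qquad\lambda:=\frac1{\gamma m},\qquad d_\lambda:=\sum_i\Big(1\wedge\frac{\mu_i}\lambda\Big)^2.
\]
Thus \(E[P_t]=A\) and \(0\preccurlyeq A\preccurlyeq I\). The number \(\lambda\) is the effective regularization of the algorithm, and \(d_\lambda\) is an effective dimension. The fluctuations caused by sampling the features will be measured by
\begin{equation}\label{eq:V}
V(\theta):=\gamma R^2\sum_{i:\mu_i>0}(\mu_i\wedge\lambda d_\lambda)\Big(1\wedge\frac\lambda{\mu_i}\Big)^2\langle\theta,e_i\rangle^2\ \leq\ \gamma R^2\|\theta\|_\Sigma^2.
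\end{equation}

\section{Bounding the expected excess risk}\label{se:risk}
We first treat the iterates obtained from exact responses, and then add the noise.

\subsection{The noiseless process}
Let \((w_t)\) follow \eqref{eq:rec} with \(\langle x_t,\theta^*\rangle\) in place of \(y_t\). If \(\sigma=0\), then \(w_t=\theta_t\) almost surely. The rescaled error \(u_t:=c_t(w_t-\theta^*)\) satisfies
\begin{equation}\label{eq:u}
u_0=-\theta^*/m,\qquad u_{t+1}=P_tu_t-(c_{t+1}-c_t)\theta^*.
\end{equation}
The increment \(c_{t+1}-c_t\) equals \(1/m\) for \(t\leq m-2\) and vanishes afterwards. Therefore
\begin{equation}\label{eq:mean}
E[u_t]=-g_t(\Sigma)\theta^*,\qquad g_t(\mu):=\frac1m\sum_{j=0}^{t\wedge(m-1)}(1-\gamma\mu)^{t-j}\in\Big[0,\,1\wedge\frac\lambda\mu\Big].
\end{equation}
The bound on \(g_t\) holds for all \(t\geq0\). This is the reason for our schedule: with a constant penalty, there is an initial transient that must be damped, and damping it costs a logarithm.

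\begin{lemma}\label{le:eps}
Let \(\epsilon_t:=u_t-E[u_t]\) and \(\bar\epsilon:=m^{-1}\sum_{t=2m}^{3m-1}\epsilon_t\). Then \(E[\|\epsilon_t\|_{\Sigma\wedge\lambda}^2]\leq9V(\theta^*)\) for \(t\leq3m\), and \(E[\|\bar\epsilon\|_\Sigma^2]\leq18V(\theta^*)\).
\end{lemma}

The next lemma shows that unregularized steps turn a bound in the seminorm \(\|\cdot\|_{\Sigma\wedge\lambda}\) into a bound on the risk.

\begin{lemma}\label{le:smooth}
For \(t\geq1\) and \(z\in\cH\), we have \(E[\|P_{t-1}\cdots P_0z\|_\Sigma^2]\leq100\|z\|^2_{\Sigma\wedge(\gamma t)^{-1}}\).
\end{lemma}

A bound of order \(\|z\|^2/(\gamma t)\) is the result of \citet{DD} mentioned above. We need the finer form, and prove it directly in Appendix~\ref{se:smooth}.

\begin{theorem}\label{th:last}
Under Assumption A1, if \(\gamma R^2\leq1\), then for every \(t\geq3m\),
\[
E[\cR(w_t)]\leq50\|(I-\gamma\Sigma)^m\theta^*\|_\Sigma^2+450V(\theta^*).
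\]
\end{theorem}
\begin{proof}
We have \(w_t-\theta^*=P_{t-1}\cdots P_{2m}u_{2m}\). There are at least \(m\) factors, and they are independent of \(u_{2m}\). By Lemma~\ref{le:smooth},
\[
2E[\cR(w_t)]\leq100E[\|u_{2m}\|^2_{\Sigma\wedge\lambda}]=100\|g_{2m}(\Sigma)\theta^*\|_{\Sigma\wedge\lambda}^2+100E[\|\epsilon_{2m}\|_{\Sigma\wedge\lambda}^2].
\]
Now use \(g_{2m}(\mu)\leq(1-\gamma\mu)^m\) and Lemma~\ref{le:eps}.
\end{proof}

\subsection{Incorporating noise}
The process \(\delta_t:=c_t(\theta_t-w_t)\) starts at \(0\), is centered, and satisfies
\begin{equation}\label{eq:delta}
\delta_{t+1}=P_t\delta_t+\gamma c_t(y_t-\langle x_t,\theta^*\rangle)x_t.
\end{equation}

\begin{lemma}\label{le:delta}
Let \(\bar\delta:=m^{-1}\sum_{t=2m}^{3m-1}\delta_t\). Then \(E[\|\bar\delta\|_\Sigma^2]\leq12\sigma^2d_\lambda/m\).
\end{lemma}

\begin{theorem}\label{th:main}
Under Assumption A1, if \(\gamma R^2\leq1\), then \(E[\bar\theta]=\theta^*-h(\Sigma)\theta^*\), where the polynomial \(h\) depends only on \((\gamma,m)\) and
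\begin{equation}\label{eq:h}
(1-\gamma\mu)^{3m}\leq h(\mu)\leq(1-\gamma\mu)^m\quad\text{for }0\leq\mu\leq R^2.
\end{equation}
Moreover,
\begin{equation}\label{eq:var}
\var_\Sigma(\bar\theta)\leq30V(\theta^*)+\frac{30\sigma^2d_\lambda}m,
\end{equation}
and so
\begin{equation}\label{eq:total}
E[\cR(\bar\theta)]\leq\frac12\|(I-\gamma\Sigma)^m\theta^*\|_\Sigma^2+15V(\theta^*)+\frac{15\sigma^2d_\lambda}m.
\end{equation}
\end{theorem}
\begin{proof}
Since \(c_t=1\) for \(t\geq2m\), we have \(\bar\theta-\theta^*=-h(\Sigma)\theta^*+\bar\epsilon+\bar\delta\) with \(h:=m^{-1}\sum_{t=2m}^{3m-1}g_t\). This is an average of powers of \(1-\gamma\mu\) with exponents between \(m\) and \(3m\), which gives \eqref{eq:h}. By Lemmas~\ref{le:eps} and \ref{le:delta} and the triangle inequality, \(\var_\Sigma(\bar\theta)^{1/2}\leq(18V(\theta^*))^{1/2}+(12\sigma^2d_\lambda/m)^{1/2}\). The Cauchy--Schwarz inequality yields \eqref{eq:var}, and \eqref{eq:total} is the bias-variance decomposition.
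\end{proof}

\begin{remark}
Up to constants, Theorems~1 and 2 of \citet{K} have the same bias and noise terms as above. In place of \(V(\theta^*)\), they contain
\[
V_\Lambda:=\gamma R^2\sum_i\frac{\mu_i\tilde\Lambda}{\mu_i+\tilde\Lambda}\Big(\frac\Lambda{\mu_i+\Lambda}\Big)^2\langle\theta^*,e_i\rangle^2,\qquad\tilde\Lambda:=\lambda\sum_i\frac{\mu_i^2}{(\mu_i+\lambda/4)^2},
\]
where the penalty must satisfy \(\Lambda\geq\lambda\log m\). As \(\tilde\Lambda\geq\frac{16}{25}\lambda d_\lambda\), we have \(V(\theta^*)\leq13V_\lambda\), and \(V_\Lambda\) increases with \(\Lambda\). Our bounds are thus never worse, up to a constant. They gain a factor of order at least \(\log^2m\) in each coordinate of this term with \(\mu_i\geq\Lambda\).
\end{remark}

\section{Convergence results}\label{se:rates}
In this section and in Section~\ref{se:lower}, we take \(R=1\) and \(0\leq\sigma\leq1\). The notation \(a\lesssim b\) means \(a\leq Cb\), where \(C\) depends only on \(r\) and \(\alpha\), and \(a\asymp b\) means \(a\lesssim b\lesssim a\).

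\subsection{Capacity and source assumptions}
Fix \(\alpha\geq1\) and \(r\geq-1/2\).
\begin{description}
\item[Assumption Ac.] The nonzero eigenvalues of \(\Sigma\) satisfy \(\mu_i\leq i^{-\alpha}\).
\item[Assumption As.] We have \(\theta^*=\Sigma^rv^*\) with \(\|v^*\|\leq1\). For \(r<0\), this is read as \(\|\Sigma^{-r}\theta^*\|\leq1\).
\end{description}
These are the assumptions of \citet{K} with the constants set to one, which can be arranged by rescaling \(x\) and \(y\). Assumption Ac is automatic for \(\alpha=1\), because \(\tr\,\Sigma\leq1\). Assumption As implies \(\sum_{i:\mu_i>0}\mu_i^{-2r}\langle\theta^*,e_i\rangle^2\leq1\), and in particular \(\|\theta^*\|_\Sigma\leq1\).

\begin{lemma}\label{le:source}
Under Assumptions Ac and As, for all \(m\geq1\) and \(0<\gamma\leq1\),
\[
d_\lambda\leq2\lambda^{-1/\alpha},\qquad\|(I-\gamma\Sigma)^m\theta^*\|_\Sigma^2\leq((r+1)\lambda)^{2r+1},\qquad V(\theta^*)\leq\frac{2\lambda^\beta}m.
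\]
\end{lemma}
\begin{proof}
We have \(d_\lambda\leq\int_0^\infty(1\wedge\lambda^{-2}u^{-2\alpha})\,du=\frac{2\alpha}{2\alpha-1}\lambda^{-1/\alpha}\). The second quantity is at most \(\sup_{\mu>0}\mu^{2r+1}e^{-2\mu/\lambda}\leq((r+1)\lambda)^{2r+1}\). Finally,
\[
V(\theta^*)\leq\frac1{\lambda m}\sup_{0<\mu\leq1}\varphi(\mu),\qquad\varphi(\mu):=\mu^{2r}(\mu\wedge\lambda d_\lambda)\Big(1\wedge\frac\lambda\mu\Big)^2.
\]
If \(r\leq1/2\), then \(\varphi(\mu)\leq\mu^{2r+1}(\lambda/\mu)^{2r+1}=\lambda^{1+\beta}\). If \(r\geq1/2\), let \(\bar r:=r\wedge1\). From \(\mu^{2r}\leq\mu^{2\bar r}\) and \(\mu\wedge\lambda d_\lambda\leq\mu^{2-2\bar r}(\lambda d_\lambda)^{2\bar r-1}\), we get \(\varphi(\mu)\leq\lambda^2(\lambda d_\lambda)^{2\bar r-1}\leq2\lambda^{1+\beta}\).
\end{proof}

\subsection{Implications for convergence}
\begin{theorem}\label{th:rates}
Suppose that Assumptions A1, Ac and As hold. Let \(n\geq3\) and \(m=\lfloor n/3\rfloor\).
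\begin{enumerate}
\item If \(\sigma=0\) and \(\gamma=1\), the last iterate satisfies \(E[\cR(\theta_n)]\lesssim n^{-1-\beta}\).
\item If \(\lambda_0\) attains the minimum in \eqref{eq:Psi} for \(N=n\), and \(\gamma=1/(5\lambda_0m)\), then \(E[\cR(\bar\theta)]\lesssim\Psi(n,n,\sigma)\).
\end{enumerate}
\end{theorem}
\begin{proof}
Note that \(m\geq n/5\). The first claim follows from Theorem~\ref{th:last} and Lemma~\ref{le:source} with \(\lambda=1/m\), since \(\beta\leq2r\). In the second, \(\gamma\leq1\) and \(\lambda=5\lambda_0\), so \eqref{eq:total} and Lemma~\ref{le:source} apply.
\end{proof}

For instance, when \(r=1/2\) and \(\sigma=0\), the last iterate has expected excess risk \(O(n^{-2})\) without any capacity condition.

\subsection{Unlabeled samples and known covariance}\label{se:semi}
Suppose that, besides the \(n\) labeled samples, we observe \(N-n\) independent copies of \(x\). By \(N=\infty\) we mean that the law of \(x\) is known. Our estimator then uses it only through \(\Sigma\).

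The estimator alternates two operations. A run on labeled data reduces the error along the eigenvectors with large eigenvalues. A run from zero on pseudo-labeled data preserves those directions and erases the others, along which \(\theta^*\) is small.

Assume that \(n\geq6\) and \(2n\leq N<\infty\), and let \(\lambda_0\) attain the minimum in \eqref{eq:Psi}. Set \(q:=2r+2\), \(\eta:=2^{-q}/364\) and \(K:=\lfloor\log_2(n/3)\rfloor\). For \(1\leq k\leq K\), set
\[
m_k:=\Big\lfloor\frac{n}{3\cdot2^k}\Big\rfloor,\qquad m_k':=\Big\lfloor\frac{N-n}{3\cdot2^k}\Big\rfloor,\qquad\gamma:=\frac\eta{n\lambda_0},\qquad\gamma_k':=\frac{\eta\gamma m_k}{m_k'}.
\]
Then \(1\leq m_k\leq m_k'\) and \(\gamma_k'\leq\gamma\leq\eta\). The two effective regularizations are \(\lambda_k:=1/(\gamma m_k)\) and \(1/(\gamma_k'm_k')=\lambda_k/\eta\). Starting from \(\phi_{K+1}:=0\), do the following for \(k=K,K-1,\dots,1\).
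\begin{itemize}
\item[(a)] Run \eqref{eq:rec} with parameters \((\gamma,m_k)\) on \(3m_k\) fresh labeled samples, using the responses \(y-\langle x,\phi_{k+1}\rangle\). Add the tail average to \(\phi_{k+1}\), and call the result \(\psi_k\).
\item[(b)] Run \eqref{eq:rec} with parameters \((\gamma_k',m_k')\) on \(3m_k'\) fresh unlabeled samples, using the responses \(\langle x,\psi_k\rangle\). Let \(\phi_k\) be the tail average.
\end{itemize}
The output is \(\phi_1\). At most \(n\) labeled and \(N-n\) unlabeled samples are used, each of them once. When \(N=\infty\), replace (b) by the orthogonal projection of \(\psi_k\) on the span of \(\{e_i:\mu_i\geq\lambda_k/\eta\}\).

\begin{theorem}\label{th:semi}
For all \(1\leq n\leq N\leq\infty\) and \(0\leq\sigma\leq1\), there is an estimator \(\hat\theta\) such that \(E[\cR(\hat\theta)]\lesssim\Psi(n,N,\sigma)\) whenever Assumptions A1, Ac and As hold. If \(n\geq6\) and \(N\geq2n\), one can take \(\hat\theta=\phi_1\).
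\end{theorem}
\begin{proof}
Write \(\Psi=\Psi(n,N,\sigma)\), and note that \(\Psi\geq n^{-2r-1}\). If \(n<6\), take \(\hat\theta=0\). If \(N<2n\), then \(\Psi(n,n,\sigma)\leq2\Psi\) and Theorem~\ref{th:rates} suffices. In the remaining case, let \(D_k:=E[\|\phi_k-\theta^*\|_\Sigma^2]\), and fix \(k\leq K\).

Given \(\phi_{k+1}\), the problem in step (a) satisfies Assumption A1 with minimizer \(\theta^*-\phi_{k+1}\) and noise level \(\sigma\). By Theorem~\ref{th:main} and \eqref{eq:V},
\begin{equation}\label{eq:stepa}
\psi_k-\theta^*=h(\Sigma)(\phi_{k+1}-\theta^*)+Z,\qquad E[\|Z\|_\Sigma^2]\leq30\eta D_{k+1}+\frac{30\sigma^2d_{\lambda_k}}{m_k},
\end{equation}
where \(E[Z\mid\phi_{k+1}]=0\) and \(0\leq h(\mu)\leq e^{-\mu/\lambda_k}\).

Step (b) has the form \(\phi_k=S\psi_k\), where \(S\) is a random linear operator independent of \(\psi_k\). Apply Theorem~\ref{th:main} with no noise and an arbitrary minimizer \(z\). It provides a function \(f\), not depending on \(z\), such that
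\begin{equation}\label{eq:stepb}
E[\|Sz\|_\Sigma^2]\leq\|f(\Sigma)z\|_\Sigma^2+30\eta\|z\|_\Sigma^2,\qquad0\leq f(\mu)\leq1\wedge\frac{3\eta\mu}{\lambda_k}.
\end{equation}
The bound on \(f\) follows from \eqref{eq:h} and \(1-(1-\gamma_k'\mu)^{3m_k'}\leq3\gamma_k'm_k'\mu\). Furthermore, by \eqref{eq:total} and Lemma~\ref{le:source},
\begin{equation}\label{eq:stepc}
E[\|S\theta^*-\theta^*\|_\Sigma^2]\lesssim\lambda_k^{2r+1}+\frac{2^k\lambda_k^\beta}N.
\end{equation}
Both \eqref{eq:stepb} and \eqref{eq:stepc} also hold for \(N=\infty\), where \(S=f(\Sigma)\) with \(f(\mu)=\mathbf{1}(\mu\geq\lambda_k/\eta)\).

We have \(f(\mu)h(\mu)\leq3\eta/e\leq2\eta\). Hence \eqref{eq:stepa} and \eqref{eq:stepb} give
\[
E[\|S(\psi_k-\theta^*)\|_\Sigma^2]\leq(4\eta^2+30\eta)D_{k+1}+(1+30\eta)E[\|Z\|_\Sigma^2]\leq91\eta D_{k+1}+\frac{60\sigma^2d_{\lambda_k}}{m_k}.
\]
As \(\phi_k-\theta^*=S(\psi_k-\theta^*)+(S\theta^*-\theta^*)\), we obtain
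\[
D_k\leq182\eta D_{k+1}+\frac{120\sigma^2d_{\lambda_k}}{m_k}+2E[\|S\theta^*-\theta^*\|_\Sigma^2]\leq2^{-q-1}D_{k+1}+C2^{qk}\Psi,
\]
where \(C\) depends only on \(r\) and \(\alpha\). The last step uses \eqref{eq:stepc}, Lemma~\ref{le:source}, the relations \(m_k\asymp2^{-k}n\) and \(\lambda_k\asymp2^k\lambda_0\), and \(q\geq\max(1,2r+1,\beta+1)\).

The numbers \(a_k:=2^{-qk}D_k\) thus satisfy \(a_k\leq a_{k+1}/2+C\Psi\). Since \(D_{K+1}\leq1\) and \(2^{K+1}>n/3\), we have \(a_{K+1}\leq(3/n)^q\lesssim\Psi\). Therefore \(D_1=2^qa_1\lesssim\Psi\).
\end{proof}

\subsection{Relation with previous work}
Consider first \(\sigma=0\) and \(N=n\). For \(r\leq0\), the rate \(n^{-2r-1}\) was already known for averaged SGD \citep{DB}. For \(0<r<1/2\), it was known with additional regularity of the features \citep{BBG,VPF}, or with a logarithmic loss \citep{K}. For \(r\geq1/2\), the exponent in Theorem~\ref{th:rates} is that of \citet{K}, and the factor \(\log^2n\) is removed. His bounds concern a tail average or a randomly selected iterate, whereas ours also cover the last one.

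Faster noiseless rates, which can reach \(n^{-\alpha(2r+1)}\), are available for Gaussian designs or under further conditions on the kernel \citep{Cui,LPW}. Section~\ref{se:lower} shows that Assumptions A1, Ac and As alone do not allow them.

For fixed \(\sigma>0\) and \(r\geq0\), and as \(n\to\infty\), the function \(\Psi(n,n,\sigma)\) reduces to the classical rate quoted in the introduction. We are not aware of earlier matching bounds in this model that are uniform in \(\sigma\) or in \(N\).

\section{Comparison with ridge regression}\label{se:ridge}
Here \(R\) and \(\sigma\) are arbitrary, and no source or capacity condition is imposed. For \(\ell>0\), let \(\hat\theta_\ell\) minimize \(n^{-1}\sum_{t<n}(y_t-\langle x_t,\theta\rangle)^2+\ell\|\theta\|^2\).
\begin{description}
\item[Assumption Acm.] The residual \(y-\langle x,\theta^*\rangle\) has conditional mean zero and conditional variance at least \(\underline\sigma^2\), given \(x\).
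\end{description}
Under Assumptions A1 and Acm, \citet[Theorem~4]{K} proves that
\begin{equation}\label{eq:ridge}
E[\cR(\hat\theta_\ell)]\geq\frac{\ell^2}8\|(\Sigma+\ell)^{-1}\theta^*\|_\Sigma^2+\frac{\underline\sigma^2}{2n}\tr\Big[\Sigma^2\Big(\Sigma+\frac{R^2}n+\ell\Big)^{-2}\Big].
\end{equation}
We use this inequality only in the next proposition.

\begin{proposition}\label{pr:ridge}
Suppose that Assumptions A1 and Acm hold, with \(\underline\sigma>0\) or \(\sigma=0\). Let \(n\geq3\), \(m=\lfloor n/3\rfloor\) and \(\gamma=1/(R^2+\ell m)\). Then, for an absolute constant \(C\) and with the convention \(0/0=0\),
\[
E[\cR(\bar\theta)]\leq C\Big(1+\frac{R^4}{\ell^2n^2}+\frac{\sigma^2}{\underline\sigma^2}\Big)E[\cR(\hat\theta_\ell)].
\]
\end{proposition}
\begin{proof}
Here \(\lambda=\ell+R^2/m\). Since \((1-\gamma\mu)^m\leq\lambda/(\mu+\lambda)\) and \(1\wedge(\lambda/\mu)\leq2\lambda/(\mu+\lambda)\),
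\[
\|(I-\gamma\Sigma)^m\theta^*\|_\Sigma^2+V(\theta^*)\leq5\lambda^2\|(\Sigma+\lambda)^{-1}\theta^*\|_\Sigma^2\leq5\Big(1+\frac{5R^2}{\ell n}\Big)^2\ell^2\|(\Sigma+\ell)^{-1}\theta^*\|_\Sigma^2.
\]
Also \(d_\lambda\leq4\,\tr[\Sigma^2(\Sigma+\lambda)^{-2}]\) and \(\lambda\geq\ell+R^2/n\). It remains to compare \eqref{eq:total} with \eqref{eq:ridge}.
\end{proof}

If \(\ell\) is at least of order \(R^2/n\) and \(\sigma/\underline\sigma\) is bounded, the factor is a constant. The corresponding factor in \citet[Proposition~2]{K} can be as large as \(\log^2n\), and is at least \(\log n\) in the noisy case.

\section{Lower bound}\label{se:lower}
Let \(\cH\) be infinite-dimensional. Define
\[
\mathfrak{M}(n,N,\sigma):=\inf_{\hat\theta}\sup E[\cR(\hat\theta)].
\]
The supremum is over the laws of \((x,y)\) that satisfy Assumptions A1 (with \(R=1\) and the given \(\sigma\)), Ac and As. The infimum is over all estimators based on \(n\) labeled and \(N-n\) unlabeled samples, with the convention of Section~\ref{se:semi} for \(N=\infty\).

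We use two families of distributions. The first has one-hot features, as in \citet[Theorem~5]{K}, and a fixed covariance. By Theorem~\ref{th:semi}, no family with a fixed covariance can force a noiseless risk of larger order than \(n^{-2r-1}\). In the second family, \(\theta^*\) is a leading eigenvector of \(\Sigma\), so that it is as regular as one could wish. However, this eigenvector is tilted towards many rarely observed directions, and the signs of the tilts are hard to infer from either the features or the responses.

For probability measures \(Q\) and \(Q'\), let \(\Delta(Q,Q'):=1-\int\sqrt{dQ\,dQ'}\). Since the integral is multiplicative over product measures, \(\Delta\) is subadditive over them. For normal laws with variance \(\sigma^2\) whose means differ by at most \(2\tau\), where \(\tau>0\), we have
\[
\Delta\leq\chi(\tau):=1\wedge\frac{\tau^2}{2\sigma^2},
\]
with \(\chi(\tau)=1\) if \(\sigma=0\). Fix orthonormal vectors \(f_0,f_1,\dots\) in \(\cH\). The following is a version of Assouad's lemma \citep[see][Chapter~2]{Tsy}.

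\begin{lemma}\label{le:assouad}
Let \(p,\tau>0\). For \(s\in\{-1,1\}^k\), consider a problem with covariance \(\Sigma_s\succcurlyeq\frac p4\sum_{j=1}^kf_j\otimes f_j\) and minimizer \(\theta_s^*\), where \(\langle\theta_s^*,f_j\rangle=\tau s_j\) for \(1\leq j\leq k\). Let \(Q_s\) be the law of all the observations. Suppose that \(\Delta(Q_s,Q_{s'})\leq1/2\) whenever \(s\) and \(s'\) differ in one coordinate. Then every estimator has expected excess risk at least \(kp\tau^2/64\) for some \(s\).
\end{lemma}
\begin{proof}
Let \(s\) and \(s'\) differ in coordinate \(j\) only, and let \(z_j:=\langle\hat\theta,f_j\rangle\). The Cauchy--Schwarz inequality gives \(\int dQ_s\wedge dQ_{s'}\geq(1-\Delta(Q_s,Q_{s'}))^2/2\geq1/8\). As \((z_j-\tau)^2+(z_j+\tau)^2\geq2\tau^2\),
\[
E_s[(z_j-\tau s_j)^2]+E_{s'}[(z_j-\tau s_j')^2]\geq\tau^2/4.
\]
The average of \(E_s[(z_j-\tau s_j)^2]\) over \(s\) is therefore at least \(\tau^2/8\). The excess risk in problem \(s\) is at least \(\frac p8\sum_j(z_j-\tau s_j)^2\), and the claim follows.
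\end{proof}

\begin{theorem}\label{th:lower}
For all \(r\geq-1/2\), \(\alpha\geq1\), \(1\leq n\leq N\leq\infty\) and \(0\leq\sigma\leq1\), we have \(\mathfrak{M}(n,N,\sigma)\gtrsim\Psi(n,N,\sigma)\). This remains true if we require that \(\|x\|\leq1\) and that \(y-\langle x,\theta^*\rangle\) be \(\mathcal{N}(0,\sigma^2)\) and independent of \(x\).
\end{theorem}
\begin{proof}
In both families below, \(\|x\|\leq1\) and the noise is as in the statement, so Assumption A1 holds.

\emph{Choice of scale.} Let \(B(\lambda):=\lambda^{2r+1}+\lambda^\beta/N\) and \(W(\lambda):=\sigma^2\lambda^{-1/\alpha}/n\). Since \(W(1)\leq B(1)\), there is a smallest \(\lambda\in[1/n,1]\) with \(W(\lambda)\leq B(\lambda)\). Fix this \(\lambda\). Then \(\Psi(n,N,\sigma)\leq2B(\lambda)\) and, by continuity, either \(\lambda=1/n\) or \(W(\lambda)=B(\lambda)\). Set
\[
k:=\lfloor\lambda^{-1/\alpha}\rfloor,\qquad p:=2^{-\alpha-1}\lambda.
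\]
Then \(k\geq\lambda^{-1/\alpha}/2\), \(p\leq\lambda/4\), \(kp\leq1/4\) and \(p\leq(k+1)^{-\alpha}\). We claim that
\begin{equation}\label{eq:labels}
kp\tau^2\leq B(\lambda)/4\quad\Longrightarrow\quad np\chi(\tau)\leq1/4.
\end{equation}
If \(\lambda=1/n\), this holds because \(np\leq1/4\). Otherwise \(B(\lambda)=W(\lambda)\), so \(\sigma>0\) and \(np\tau^2/(2\sigma^2)\leq\lambda^{-1/\alpha}/(8k)\leq1/4\).

\emph{First family.} Let \(x=f_j\) with probability \(p\) for each \(1\leq j\leq k\), and \(x=0\) otherwise. Let \(\theta_s^*:=\tau\sum_{j=1}^ks_jf_j\), with \(\tau:=p^r/(2\sqrt k)\). The covariance has \(k\) nonzero eigenvalues, all equal to \(p\). Thus Assumption Ac holds, and Assumption As holds with \(\|v^*\|=1/2\). Changing \(s_j\) affects only the responses at \(x=f_j\), so \(\Delta(Q_s,Q_{s'})\leq np\chi(\tau)\). As \(kp\tau^2=p^{2r+1}/4\leq B(\lambda)/4\), \eqref{eq:labels} and Lemma~\ref{le:assouad} give
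\begin{equation}\label{eq:first}
\mathfrak{M}(n,N,\sigma)\gtrsim\lambda^{2r+1}.
\end{equation}
The law of \(x\) does not depend on \(s\), so this covers \(N=\infty\). If \(r\leq1/2\) or \(N=\infty\), then \(B(\lambda)\leq2\lambda^{2r+1}\) and we are done.

\emph{Second family.} Assume that \(r>1/2\) and \(N<\infty\). Put
\[
\kappa:=\frac1{2\sqrt{N\lambda}}\leq\frac12,\qquad q:=\begin{cases}2kp&\text{if }r\leq1,\\1/2&\text{if }r>1.\end{cases}
\]
Note that \(2kp\leq q\leq1/2\). Under \(s\), let
\[
x=\begin{cases}(f_0+\omega f_j)/\sqrt2&\text{with probability }p(1+\omega s_j\kappa)/2,\quad1\leq j\leq k,\ \omega=\pm1,\\
f_0/\sqrt2&\text{with probability }q-kp,\\
0&\text{with probability }1-q.\end{cases}
\]
In the basis \(f_0,\dots,f_k\), the covariance is
\[
\Sigma_s=\frac12\begin{pmatrix}q&p\kappa s^T\\p\kappa s&pI_k\end{pmatrix}.
\]
Its rank is at most \(k+1\), and its largest eigenvalue is at most \(1\). Restricting its quadratic form to \(f_0^\perp\) shows, by the min-max principle, that the other eigenvalues are at most \(p/2\). Hence Assumption Ac holds. Each of the atoms \((f_0\pm f_j)/\sqrt2\) has probability at least \(p/4\), so \(\Sigma_s\succcurlyeq\frac p4\sum_{j=1}^kf_j\otimes f_j\).

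Let \(b\) be the positive solution of
\begin{equation}\label{eq:b}
b\,(q-p+kp\kappa b)=p\kappa.
\end{equation}
It does not depend on \(s\). Since \(q-p\geq q/2\), we have \(b\leq2p\kappa/q\leq\kappa/k\). Thus \(kp\kappa b\leq p\), and \eqref{eq:b} gives
\begin{equation}\label{eq:bb}
\frac{p\kappa}q\leq b\leq\frac{2p\kappa}q,\qquad kb^2\leq1.
\end{equation}
By \eqref{eq:b}, the vector \(v_s:=f_0+b\sum_{j=1}^ks_jf_j\) satisfies \(\Sigma_sv_s=\nu v_s\), where \(\nu:=(q+kp\kappa b)/2\geq q/2\). Define
\[
\theta_s^*:=av_s,\qquad a:=\tfrac12(q/2)^r,\qquad\tau:=ab.
\]
Then \(\theta_s^*=\Sigma_s^r(a\nu^{-r}v_s)\) and \(\|a\nu^{-r}v_s\|\leq\sqrt2/2\), so Assumption As holds. Also \(\langle\theta_s^*,f_j\rangle=\tau s_j\) for \(1\leq j\leq k\).

We next estimate \(kp\tau^2\). As \(p\kappa^2=2^{-\alpha-3}/N\), it follows from \eqref{eq:bb} that
\[
\frac T4\leq kp\tau^2\leq T,\qquad T:=4^{-r}2^{-\alpha-3}\,\frac{kp^2q^{2r-2}}N.
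\]
The quantity \(kp^2q^{2r-2}\) equals \(2^{2r-2}p(kp)^{2r-1}\) if \(r\leq1\), and \(2^{2-2r}kp^2\) if \(r>1\). By \eqref{eq:beta}, in both cases it is at most \(\lambda^\beta\) and of the same order as \(\lambda^\beta\). Hence
\begin{equation}\label{eq:size}
\frac{\lambda^\beta}N\lesssim kp\tau^2\leq\frac{B(\lambda)}4.
\end{equation}

Finally, let \(s\) and \(s'\) differ in coordinate \(j\) only. The mean response is \(a/\sqrt2\) at \(f_0/\sqrt2\), and \((a+\omega s_i\tau)/\sqrt2\) at \((f_0+\omega f_i)/\sqrt2\). The two laws of \((x,y)\) therefore agree outside the two atoms with index \(j\), whose total mass is \(p\). An unlabeled sample contributes \(p(1-\sqrt{1-\kappa^2})\leq p\kappa^2\) to \(\Delta\). A labeled sample contributes at most
\[
p\big(1-\sqrt{1-\kappa^2}\,(1-\chi(\tau))\big)\leq p\kappa^2+p\chi(\tau).
\]
By \eqref{eq:labels} and \eqref{eq:size}, \(\Delta(Q_s,Q_{s'})\leq Np\kappa^2+np\chi(\tau)\leq1/16+1/4\). Lemma~\ref{le:assouad} and \eqref{eq:size} now give \(\mathfrak{M}(n,N,\sigma)\gtrsim\lambda^\beta/N\). Together with \eqref{eq:first}, this shows that \(\mathfrak{M}(n,N,\sigma)\gtrsim B(\lambda)\).
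\end{proof}

\begin{corollary}\label{cor}
For all \(r\geq-1/2\), \(\alpha\geq1\), \(1\leq n\leq N\leq\infty\) and \(0\leq\sigma\leq1\),
\[
\mathfrak{M}(n,N,\sigma)\asymp\Psi(n,N,\sigma).
\]
In particular,
\begin{equation}\label{eq:noiseless}
\mathfrak{M}(n,N,0)\asymp n^{-2r-1}+\frac{n^{-\beta}}N,\qquad\mathfrak{M}(n,n,0)\asymp n^{-1-\beta},
\end{equation}
and, for \(r\geq1/2\),
\begin{equation}\label{eq:three}
\mathfrak{M}(n,n,\sigma)\asymp n^{-1-\beta}+\frac1n\,\sigma^{\frac{2\alpha\beta}{\alpha\beta+1}}+\Big(\frac{\sigma^2}n\Big)^{\frac{\alpha(2r+1)}{\alpha(2r+1)+1}}.
\end{equation}
\end{corollary}
\begin{proof}
The first claim combines Theorems~\ref{th:semi} and \ref{th:lower}. Let \(\sigma=0\). If \(r\geq0\), the minimum in \eqref{eq:Psi} is at \(\lambda=1/n\). If \(r<0\), the second term of \eqref{eq:Psi} is at most the first. This gives \eqref{eq:noiseless}.

For \eqref{eq:three}, we may assume that \(\sigma>0\). The first two terms of \eqref{eq:Psi} increase with \(\lambda\), and the third decreases. The third equals the first at \(\lambda_1:=(\sigma^2/n)^{1/(2r+1+1/\alpha)}\), and equals the second at \(\lambda_2:=\sigma^{2/(\beta+1/\alpha)}\). The common values are the last and the middle term of \eqref{eq:three}, respectively. By monotonicity, \(\Psi(n,n,\sigma)\) is at least each of the three terms of \eqref{eq:three}. Taking \(\lambda=\max(1/n,\lambda_1\wedge\lambda_2)\) gives the matching upper bound.
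\end{proof}

For \(r\geq1\), the middle term of \eqref{eq:three} is \(\sigma^{2-1/\alpha}/n\), and it is the largest of the three when \(n^{-1}\leq\sigma\leq n^{-1/(2r-1+1/\alpha)}\). The minimax risk is thus not of the order of the sum of the noiseless and classical rates. For example, if \(r=\alpha=1\) and \(\sigma=n^{-3/4}\), those rates are \(n^{-2}\) and \(n^{-15/8}\), while the minimax risk is of order \(n^{-7/4}\).

By \eqref{eq:noiseless}, a total of order \(n^{2r+1-\beta}\) feature vectors is necessary and sufficient for the noiseless rate \(n^{-2r-1}\). Knowing the eigenvalues of \(\Sigma\) is no substitute for them: the operators \(\Sigma_s\) in the second family are conjugate by sign changes, so they all have the same spectrum.

\section{Conclusion}\label{se:conclusion}
Under moment, source and capacity assumptions, one pass of SGD with a decaying initial regularization is minimax optimal up to a constant factor, uniformly in the noise level. In the noiseless case, the exponents found by \citet{K} are the right ones, the logarithms can be dropped, and averaging is unnecessary. The loss with respect to \(n^{-2r-1}\) for \(r>1/2\), including the saturation at \(r=1\), is due to the unknown covariance, and disappears with enough unlabeled data.

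Our lower bound is a worst-case statement, and its hard distributions depend on \(n\). It does not exclude faster rates for a given distribution or for a smaller class, such as bounded responses when \(r<0\). With noise or unlabeled data, our parameters are tuned using \(r\), \(\alpha\) and \(\sigma\). We do not know whether a single-pass method can attain \(\Psi(n,N,\sigma)\) without this information.

\appendix
\section{Preliminary inequalities}
Let \(P:=I-\gamma x\otimes x\). Assumption A1 and \(\gamma R^2\leq1\) give
\begin{equation}\label{eq:P}
E[(P-A)^2]\preccurlyeq\gamma^2(R^2\Sigma-\Sigma^2)\preccurlyeq\gamma\Sigma A,\qquad E[P^2]\preccurlyeq A^2+\gamma\Sigma A=A.
\end{equation}
For every bounded self-adjoint operator \(M\),
\begin{equation}\label{eq:PMP}
E[PMP]=AMA+E[(P-A)M(P-A)].
\end{equation}
The next lemma applies to both \((\epsilon_t)\) and \((\delta_t)\). Its two covariance inductions and its averaging step are adapted from \citet{K}, who builds on \citet{Zou}.

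\begin{lemma}\label{le:z}
Let \(z_0=0\) and \(z_{t+1}=P_tz_t+\gamma\zeta_t\), where \(\zeta_t\) is a centered, square-integrable function of \((x_t,y_t)\). Let \(\rho\geq0\).
\begin{enumerate}
\item If \(E[\|\zeta_t\|^2]\leq\rho\) for all \(t\), then \(E[\|z_t\|^2_{\Sigma\wedge\lambda}]\leq3\gamma\rho\) for \(t\leq3m\).
\item If \(E[\zeta_t\otimes\zeta_t]\preccurlyeq\rho\Sigma\) for all \(t\), then \(E[\|z_t\|^2_{\Sigma\wedge\lambda}]\leq6\gamma\rho\lambda d_\lambda\) for \(t\leq3m\).
\item We have \(E[\|m^{-1}\sum_{t=2m}^{3m-1}z_t\|_\Sigma^2]\leq2\max_{t\leq3m}E[\|z_t\|^2_{\Sigma\wedge\lambda}]\).
\end{enumerate}
\end{lemma}
\begin{proof}
The vector \(z_t\) is centered and independent of \((P_t,\zeta_t)\). Hence \(C_t:=E[z_t\otimes z_t]\) satisfies
\[
C_{t+1}=E[PC_tP]+\gamma^2E[\zeta_t\otimes\zeta_t].
\]
For the first claim, take traces and use \(E[P^2]\preccurlyeq I\) to get \(E[\|z_t\|^2]\leq\gamma^2\rho t\). Then multiply by \(\lambda=1/(\gamma m)\).

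For the second, we show by induction that \(C_t\preccurlyeq\gamma\rho I\) and \(C_t\preccurlyeq2\gamma^2\rho t\Sigma\). Both hold for \(t=0\). If they hold for \(t\), then \(C_{t+1}\preccurlyeq\gamma\rho A+\gamma^2\rho\Sigma=\gamma\rho I\) by \eqref{eq:P}. By \eqref{eq:P} and \eqref{eq:PMP}, we also have
\[
C_{t+1}\preccurlyeq2\gamma^2\rho t\Sigma A^2+\gamma^2\rho\Sigma A+\gamma^2\rho\Sigma\preccurlyeq2\gamma^2\rho(t+1)\Sigma.
\]
Thus \(\langle e_i,C_te_i\rangle\leq6\gamma\rho(1\wedge\mu_i/\lambda)\) for \(t\leq3m\). Multiply by \(\mu_i\wedge\lambda\) and sum over \(i\).

For the third, \(E[z_t\mid z_j]=A^{t-j}z_j\) when \(t\geq j\). Therefore
\[
E\Big[\Big\|\sum_{t=2m}^{3m-1}z_t\Big\|_\Sigma^2\Big]\leq2\sum_{j=2m}^{3m-1}\sum_{t=j}^{3m-1}E[\langle z_j,\Sigma A^{t-j}z_j\rangle]\leq2m\sum_{j=2m}^{3m-1}E[\|z_j\|_{\Sigma\wedge\lambda}^2],
\]
because \(\sum_{k=0}^{m-1}\mu(1-\gamma\mu)^k\leq(m\mu)\wedge\gamma^{-1}=m(\mu\wedge\lambda)\).
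\end{proof}

\section{Proofs of Lemmas \ref{le:eps} and \ref{le:delta}}
By \eqref{eq:u}, the process \((\epsilon_t)\) has the form in Lemma~\ref{le:z}, with \(\zeta_t=(\Sigma-x_t\otimes x_t)E[u_t]\). Up to sign, \(\zeta_t\) is the centered version of \(\langle x_t,E[u_t]\rangle x_t\). Let \(\Gamma\) be the function of \(\Sigma\) with eigenvalues \(1\wedge(\lambda/\mu_i)\), read as \(1\) when \(\mu_i=0\). Assumption A1 and \eqref{eq:mean} give
\begin{align*}
E[\|\zeta_t\|^2]&\leq E[\langle x,E[u_t]\rangle^2\|x\|^2]\leq R^2\|\Gamma\theta^*\|_\Sigma^2,\\
E[\zeta_t\otimes\zeta_t]&\preccurlyeq E[\langle x,E[u_t]\rangle^2x\otimes x]\preccurlyeq R^2\|\Gamma\theta^*\|^2\,\Sigma.
\end{align*}
By Lemma~\ref{le:z}, for \(t\leq3m\),
\begin{equation}\label{eq:two}
E[\|\epsilon_t\|_{\Sigma\wedge\lambda}^2]\leq\gamma R^2\min\big(3\|\Gamma\theta^*\|_\Sigma^2,\ 6\lambda d_\lambda\|\Gamma\theta^*\|^2\big).
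\end{equation}
For fixed features, \(\epsilon_t\) is linear in \(\theta^*\), and \eqref{eq:two} holds with any vector in the role of \(\theta^*\). Write \(\theta^*=\theta'+\theta''\), where \(\theta'\) is the projection of \(\theta^*\) on the eigenvectors with \(\mu_i\leq\lambda d_\lambda\). Use the first bound in \eqref{eq:two} for \(\theta'\) and the second for \(\theta''\). The triangle and Cauchy--Schwarz inequalities then yield
\[
E[\|\epsilon_t\|_{\Sigma\wedge\lambda}^2]\leq(3+6)\gamma R^2\big(\|\Gamma\theta'\|_\Sigma^2+\lambda d_\lambda\|\Gamma\theta''\|^2\big)=9V(\theta^*).
\]
The bound on \(\bar\epsilon\) follows from the third part of Lemma~\ref{le:z}. This proves Lemma~\ref{le:eps}.

By \eqref{eq:delta}, Assumption A1 and \(c_t\leq1\), the second part of Lemma~\ref{le:z} applies to \((\delta_t)\) with \(\rho=\sigma^2\). The third part then gives \(E[\|\bar\delta\|_\Sigma^2]\leq12\gamma\sigma^2\lambda d_\lambda\), which is Lemma~\ref{le:delta}.\qed

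\section{Proof of Lemma \ref{le:smooth}}\label{se:smooth}
The linear map \(\mathcal{T}(M):=E[PMP]\) preserves the order \(\preccurlyeq\). Let \(M_t:=\mathcal{T}^t(\Sigma)\), so that \(E[\|P_{t-1}\cdots P_0z\|_\Sigma^2]=\|z\|^2_{M_t}\). Let \(F_s:=E[(P-A)M_s(P-A)]\). Iterating \eqref{eq:PMP} gives
\begin{equation}\label{eq:duhamel}
\|z\|_{M_t}^2=\|A^tz\|_\Sigma^2+\sum_{k=0}^{t-1}\|A^kz\|_{F_{t-1-k}}^2.
\end{equation}
By \eqref{eq:P}, \(\gamma\Sigma\preccurlyeq I-\mathcal{T}(I)\). Applying \(\mathcal{T}^s\) and summing over \(s\) shows that \(\gamma\sum_{s<t}M_s\preccurlyeq I\). Using \eqref{eq:P} again,
\begin{equation}\label{eq:sumF}
\sum_{s=0}^{t-1}F_s\preccurlyeq\Sigma A.
\end{equation}

We argue by strong induction. Let \(t\geq1\), and assume that the lemma holds at all times \(1\leq s<t\). Put \(G:=\Sigma\wedge(\gamma t)^{-1}\) and \(l:=\lfloor t/4\rfloor\). For an eigenvalue \(\mu\) of \(\Sigma\), write \(u:=\gamma t\mu\), so that \(\mu=\max(1,u)\,(\mu\wedge(\gamma t)^{-1})\). Since \(\max(1,u)e^{-2u}\leq1\), the first term of \eqref{eq:duhamel} is at most \(\|z\|_G^2\).

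\emph{Terms with \(k<l\).} Here \(s:=t-1-k\) satisfies \(3t/4\leq s<t\). The induction hypothesis gives \(M_s\preccurlyeq\frac{400}{3\gamma t}I\), so \(F_s\preccurlyeq\frac{400}{3\gamma t}\gamma\Sigma A\) by \eqref{eq:P}. Moreover,
\[
\sum_{k<l}\gamma\mu(1-\gamma\mu)^{2k+1}\leq\min\Big(\frac u4,\frac{1-\gamma\mu}{2-\gamma\mu}\Big)\leq\frac{u\wedge1}2.
\]
These terms therefore contribute at most \(\frac{200}3\|z\|_G^2\).

\emph{Terms with \(k\geq l\).} We have \(A^kz=A^lz-\sum_{j=l}^{k-1}\gamma\Sigma A^jz\). Hence, for \(l\leq k<t\),
\[
\|A^kz\|_{F_{t-1-k}}\leq\|A^lz\|_{F_{t-1-k}}+\sum_{j=l}^{t-2}\|\gamma\Sigma A^jz\|_{F_{t-1-k}}.
\]
The vectors on the right no longer depend on \(k\). By Minkowski's inequality, \eqref{eq:sumF} and \(t-1-l\leq3t/4\),
\begin{align*}
\Big(\sum_{k=l}^{t-1}\|A^kz\|^2_{F_{t-1-k}}\Big)^{1/2}&\leq\|A^lz\|_{\Sigma A}+\sum_{j=l}^{t-2}\|\gamma\Sigma A^jz\|_{\Sigma A}\\
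&\leq\|A^lz\|_{\Sigma A}+\frac34\|\gamma t\Sigma A^lz\|_{\Sigma A}.
\end{align*}
As \(t\leq4l+3\leq3(2l+1)\), we have \((1-\gamma\mu)^{2l+1}\leq e^{-u/3}\). For \(u\geq0\),
\[
\max(1,u)e^{-u/3}\leq3/e,\qquad u^2\max(1,u)e^{-u/3}\leq(9/e)^3.
\]
These terms therefore contribute at most \(\big((3/e)^{1/2}+\frac34(9/e)^{3/2}\big)^2\|z\|_G^2\leq32\|z\|_G^2\).

Since \(1+200/3+32<100\), the induction is complete.\qed

\end{document}
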